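\documentclass{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[numbers,square]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\law}{\mathcal{L}}
\newcommand{\low}{\underline{\beta}}
\newcommand{\TV}[1]{\left\| #1 \right\|_{TV}}

\title{Which $\beta$-mixing assumptions can be tested?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for learning from time series rest on assumptions about $\beta$-mixing coefficients. We determine which of these assumptions can be checked on one sample path. An assumption on $\beta(2),\beta(3),\ldots$ that stays true when the coefficients decrease has a consistent test if and only if it is closed under pointwise limits. Likewise, a monotone function of the coefficients can be consistently estimated if and only if it is lower semicontinuous. So every explicit bound on the coefficients can be tested, while their rate of decay cannot be estimated. The proof has two parts. We construct an estimator that converges to the coefficients \emph{from below} for every ergodic process. We also show that every nonincreasing null sequence in $[0,1]$ is exactly the sequence $\beta(2),\beta(3),\ldots$ of a stationary process whose dependence appears arbitrarily slowly in finite windows.
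\end{abstract}

\section{Introduction}
\label{sec:intro}

The coefficient $\beta(a)$ of a stationary process measures, in total variation, how far its past is from being independent of its future $a$ steps later. Many results on learning from dependent data open with a hypothesis about these numbers \citep{Yu,Meir,MR}. The hypothesis may be that $\beta(a)\to0$, that $\sum_a\beta(a)<\infty$, or that $\beta(a)=O(a^{-r})$. It may be that $\beta(a)\le Ca^{-r}$ with stated constants, or only that $\beta(a)\le c$ at the one lag used in a blocking argument.

McDonald, Shalizi and Schervish \citep{MSS11,MSS15} objected that such hypotheses go unchecked, and set out to estimate mixing rates from data. They proposed a histogram estimator of $\beta(a)$, built on an approximation $\beta^d(a)$ that uses windows of length $d$. They left its rate of convergence open, and suggested that the error $\beta(a)-\beta^d(a)$ is governed by the tail of the sequence of coefficients. An estimator of each coefficient does not, however, tell us whether the hypotheses above can be checked. Most of them involve infinitely many lags, and even $\beta(a)\le c$ has a boundary on which a consistent estimator need never settle.

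The strongest general results are due to Khaleghi and Lugosi \citep{KL}. For every ergodic process they estimate $\sum_a\beta(a)$ and test whether it exceeds a given threshold. For processes known to have summable coefficients, they also estimate each $\beta(a)$ and test whether the sequence lies below a given one. Yao \citep{Yao} estimates the sum of the $\phi$-mixing coefficients. Nobel \citep{Nobel} distinguishes polynomial rates of decay for mixing conditions defined through covariances. For Markov chains there are finite sample upper and lower bounds \citep{GK,WA,JE}. There are also topological criteria for testability, stated in terms of sets of probability laws \citep{DP,Nobel,Ryabko}. None of this work says which statements about the coefficients themselves can be tested. We answer that question.

\begin{theorem}[Briefly]
An assumption on $\beta(2),\beta(3),\ldots$ that stays true when the coefficients decrease can be consistently tested from one path of a $\beta$-mixing process if and only if it is closed under pointwise limits.
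\end{theorem}

Thus the last two hypotheses in our list can be tested, and we will see that the first three cannot. In particular, no procedure consistently estimates the exponent in $\beta(a)\sim a^{-r}$, even if $r$ is known to take one of two values.

For the positive direction we need an estimator that eventually never overshoots. It cannot be obtained by subtracting an error bound from a consistent estimator, because no estimator has a rate of convergence. We use instead a special property of $\beta$-mixing. A sample misleads us when it misses a rare, long-lived regime. But such a regime can be recognized from both the past and the future, so its presence raises the true coefficient.

For the negative direction we need processes whose coefficients are known exactly. Processes with prescribed mixing rates go back to Kesten and O'Brien \citep{KO}; see \citep[Ch.~26]{Bradley07}, and \citep{Kontorovich} for a different family of coefficients. We know of no earlier construction that gives $\beta$ arbitrary prescribed values. Ours shows that, from lag two on, monotonicity is the only constraint on the coefficients of a $\beta$-mixing process. It also shows that their tail gives no upper bound on $\beta(a)-\beta^d(a)$ that tends to zero, which answers the question of \citep{MSS11}.

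Section~\ref{sec:testing} gives the definitions, the estimator and the main results. Section~\ref{sec:prescribed} constructs processes with prescribed coefficients. Section~\ref{sec:proofs} proves the results of \S\ref{sec:testing}, and Section~\ref{sec:discussion} describes their limits.

\section{Testing of $\beta$-mixing}
\label{sec:testing}

Throughout, $\bX=\{X_t\}_{t\in\Z}$ is a stationary real-valued process, $\bX_i^j=(X_i,\ldots,X_j)$, and we observe $\bX_1^n$. We write $\law(\cdot)$ for the law of a random element and $\TV{\P-\Q}=\sup_F|\P(F)-\Q(F)|$. Inequalities between sequences are termwise.

\subsection{Definitions}

\begin{definition}[Coefficients]
For $a,d\ge1$, let
\begin{align*}
\beta(a)&=\TV{\law(\bX_{-\infty}^0,\bX_a^\infty)-\law(\bX_{-\infty}^0)\otimes\law(\bX_a^\infty)},\\
\beta^d(a)&=\TV{\law(\bX_{1-d}^0,\bX_a^{a+d-1})-\law(\bX_{1-d}^0)\otimes\law(\bX_a^{a+d-1})}.
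\end{align*}
The process is \emph{$\beta$-mixing} if $\beta(a)\to0$, and \emph{finitely dependent} if $\beta(a)=0$ for some $a$. Its \emph{profile} is the sequence $\beta=(\beta(a))_{a\ge2}$.
\end{definition}

Let $\B$ be the set of nonincreasing sequences $b=(b(a))_{a\ge2}$ in $[0,1]$ that tend to zero, with the topology of pointwise convergence. The profile of a $\beta$-mixing process lies in $\B$. Profiles omit $a=1$, where no observation separates past from future. Our positive results will cover that lag too.

\begin{definition}[Assumptions and functionals]
A \emph{mixing assumption} is a set $H\subseteq\B$ such that $b\in H$, $b'\in\B$ and $b'\le b$ imply $b'\in H$. A functional $\Phi:\B\to[-\infty,\infty]$ is \emph{monotone} if $b'\le b$ implies $\Phi(b')\le\Phi(b)$.
\end{definition}

An estimator is a sequence of measurable functions $T_n(\bX_1^n)$. It is \emph{consistent} on a class of processes if it converges in probability to its target for each of them, and \emph{strongly consistent} if it converges almost surely. A test of $H$ is a $\{0,1\}$-valued estimator of the monotone functional $1\{\beta\notin H\}$.

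\subsection{Results}

\begin{theorem}
\label{thm:main}
For a monotone functional $\Phi$ on $\B$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\Phi$ is lower semicontinuous.
\item[(ii)] $\Phi(\beta)$ has an estimator that is strongly consistent for all $\beta$-mixing processes.
\item[(iii)] $\Phi(\beta)$ has an estimator that is consistent for all $\beta$-mixing processes on $[0,1]$ whose finite-dimensional laws have bounded densities.
\end{enumerate}
In particular, a mixing assumption has a consistent test, in either sense, if and only if it is closed in $\B$.
\end{theorem}

One estimator of the coefficients serves for every $\Phi$. Fix finite partitions $\mathcal A_1,\mathcal A_2,\ldots$ of the real line, each refining the last, that together generate the Borel sets. Let $[\,\cdot\,]_d$ replace each observation by its cell in $\mathcal A_d$. For a law $\vartheta$ on pairs, with marginals $\vartheta'$ and $\vartheta''$, put
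\[
g(\vartheta)=\TV{\vartheta-\vartheta'\otimes\vartheta''}.
\]
Let $\widehat\beta_{d,m,t}(a)$ be the value of $g$ at the empirical law of the $m$ pairs
\begin{equation}
\label{eq:pairs}
\big([\bX_{s-d+1}^s]_d,\ [\bX_{s+a}^{s+a+d-1}]_d\big),\qquad s=t+d,\ldots,t+d+m-1.
\end{equation}
This is essentially the histogram estimator of \citep{MSS11}, computed on a short stretch of data that starts at time $t+1$. We let these stretches vote.

Lemma~\ref{lem:compact} below provides increasing integers $M_d\ge d$ that do not depend on the process. Let $d=d_n$ be the largest integer with $M_d+3d\le n^{1/3}$. (Until there is one, our estimate is zero.) For $a\le d$ and $c$ in the grid $\{0,1/d,\ldots,1\}$, say that $c$ is \emph{rejected at lag $a$} if
\begin{equation}
\label{eq:vote}
\min_{d\le m\le M_d}\ \frac1{\lfloor n/2\rfloor}\sum_{t=0}^{\lfloor n/2\rfloor-1}
1\Big\{\widehat\beta_{d,m,t}(a)\ge c+\frac1d\Big\}>\frac{1+c}2 .
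\end{equation}
Let $\ell_n(a)$ be the largest grid value that is rejected together with all smaller ones. Set $\ell_n(a)=0$ if there is none, or if $a>d$. Our estimator is
\[
\low_n(a)=\max_{a'\ge a}\ell_n(a').
\]

\begin{theorem}
\label{thm:below}
For every stationary ergodic process, with probability one,
\begin{enumerate}
\item[(i)] there is $n_0$ such that $\low_n(a)\le\beta(a)$ for all $n\ge n_0$ and all $a\ge1$;
\item[(ii)] $\low_n(a)\to\beta(a)$ for every $a\ge1$.
\end{enumerate}
\end{theorem}

Property (i) is the one that makes plugging in legitimate.

\begin{corollary}
\label{cor:yes}
Let $\Phi$ be monotone and lower semicontinuous on the space of all nonincreasing sequences $(b(a))_{a\ge1}$ in $[0,1]$. Then $\Phi(\low_n)\to\Phi\big((\beta(a))_{a\ge1}\big)$ almost surely for every stationary ergodic process.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:below}(i) and monotonicity bound the upper limit. Part (ii) and lower semicontinuity bound the lower limit.
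\end{proof}

For example, ``$\beta(a)\le B(a)$ for all $a$'' has a strongly consistent test among all ergodic processes, whatever the sequence $B$. Such a null hypothesis may contain processes that mix arbitrarily slowly. The quantities $\sum_a a^r\beta(a)^q$, for $q>0$, and $\sup_a a^r\beta(a)$ can be estimated, whether or not they are finite. The mixing time $\min\{a:\beta(a)\le c\}$, when finite, is eventually found exactly.

The negative results come from the construction behind the next theorem.

\begin{theorem}
\label{thm:any}
Let $b\in\B$ and let $\epsilon_d\to0$. There is a stationary process on $[0,1]$, with bounded finite-dimensional densities, such that
\[
\beta(a)=b(a)\quad\text{for all }a\ge2,
\]
and such that, for each $a\ge2$ with $b(a)>0$, $\ \beta(a)-\beta^d(a)\ge\epsilon_d$ for all large $d$.
\end{theorem}

\begin{corollary}
\label{cor:no}
\begin{enumerate}
\item[(a)] Among $\beta$-mixing processes, there is no consistent test of $\sum_a\beta(a)<\infty$, of $\beta(a)=O(a^{-r})$ for a given $r>0$, or of exponential decay. Among ergodic processes, there is no consistent test of $\beta$-mixing.
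\item[(b)] Let $b,b'\in\B$, with $b$ positive and $b'(a)=o(b(a))$. No consistent test separates the processes with $\beta(a)=b'(a)$ for all large $a$ from those with $\beta(a)\sim b(a)$.
\item[(c)] Let $a\ge2$, and let $T_n$ be consistent for $\beta(a)$ on finitely dependent processes. Then $\liminf_n\P(T_n\ge\beta(a))=0$ for one of them. Moreover, there is no sequence $\epsilon_n\to0$ such that $T_n-\beta(a)=O_P(\epsilon_n)$ for all of them.
\end{enumerate}
\end{corollary}

\section{Processes with prescribed coefficients}
\label{sec:prescribed}

We need a form of Theorem~\ref{thm:any} in which the dependence is released in stages, at times that we choose one after another.

\begin{theorem}
\label{thm:stages}
Let $b\in\B$. There are integers $W_k^*$ and finitely supported $b_k\in\B$, $k\ge1$, with $b_k\le b$ and $b_k(a)<b(a)$ whenever $b(a)>0$, such that the following holds. For any integers $W_1<W_2<\cdots$ with $W_k\ge W_k^*$, there are stationary laws $\P,\P_1,\P_2,\ldots$ on $[0,1]^{\Z}$, with bounded finite-dimensional densities, for which
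\begin{enumerate}
\item[(i)] $\P$ has profile $b$, and $\P_k$ has profile $b_k$;
\item[(ii)] $\P_k$ does not depend on $W_{k+1},W_{k+2},\ldots$;
\item[(iii)] $\P$ and $\P_k$ have the same marginal on every set of at most $2W_{k+1}$ times.
\end{enumerate}
\end{theorem}

The idea is to attach hidden symbols to intervals of time. Each symbol is split into shares, which are stored in long runs of observations on the two sides of its interval. Past and future together can read the symbol if the gap between them lies inside the interval, but neither can read it alone. So $\beta(a)$ becomes the distance between the readable symbols and pure noise. Splitting a bit into shares with a prescribed parity is the simplest form of secret sharing, and a standard way to obtain $N$-wise independence; see \citep{Bradley11} for mixing rates under such independence.

We first design the hidden symbols. For this we use a special case of the theorem of Holroyd and Liggett that every non-lattice shift of finite type on $\Z$ supports a stationary finitely dependent process.

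\begin{lemma}[Holroyd and Liggett \citep{HL}]
\label{lem:HL}
For every $m\ge1$ there is a stationary, finitely dependent random subset of $\Z$, unbounded in both directions, whose consecutive points are $m$ or $m+1$ apart.
\end{lemma}

If $b\equiv0$, independent uniform variables prove Theorem~\ref{thm:stages}. Otherwise let $N_1<N_2<\cdots$ be the finite or infinite list of lags $N$ with $b(N)>b(N+1)$. Put $N_0=1$ and $c_j=b(N_j)$, so that $b(a)=c_j$ for $N_{j-1}<a\le N_j$. The symbol $Y^j_t$ of \emph{layer} $j$ will be attached to the interval $[t,t+N_j]$. The symbols whose intervals contain $[0,a]$ are indexed by
\[
C_a=\{(j,t):\ j\ge1,\ a-N_j\le t\le0\}.
\]

\begin{lemma}
\label{lem:hidden}
There are numbers $\theta_j\in(0,1)$, integers $V_j>N_j$, and an array $(Y^j_t)$ with values in $\{0,1,*\}$, stationary in $t$, with the following properties. Let $u_j$ be the law with $u_j(1)=\theta_j$ and $u_j(0)=1-\theta_j$, and let $U_a=\bigotimes_{(j,t)\in C_a}u_j$.
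\begin{enumerate}
\item[(i)] $\TV{\law(Y_{C_a})-U_a}=b(a)$ for all $a\ge2$.
\item[(ii)] The three families $\{Y^j_t:t\le-V_j\}$, $\{Y^j_t:-N_j\le t\le0\}$ and $\{Y^j_t:t\ge V_j\}$, each taken over all $j$, are independent.
\item[(iii)] Let $N_{j-1}<a\le N_j$. With positive probability, all the layer-$j$ entries of $Y_{C_a}$ are $*$. On the configurations that contain no $*$ and whose layer-$j$ entries are all $0$, $\law(Y_{C_a})$ is a constant multiple of $U_a$, with constant less than one.
\end{enumerate}
\end{lemma}

\begin{proof}
If $c_1=1$, take $Y^1\equiv*$ and $\theta_1=1/2$. This gives (i) and (iii) for $a\le N_1$, and the construction below is applied to the rest of the list. So assume $c_1<1$, and put $c_0=1$.

\emph{Step 1: constants.} Integers $m_0,m_1,\ldots$ will be chosen in Step 3. Let $\Pi_0,\Pi_1,\ldots$ be independent random sets given by Lemma~\ref{lem:HL} with these spacings. Let $\lambda_j=\P(0\in\Pi_j)$, so that $1/(m_j+1)\le\lambda_j\le1/m_j$. We will arrange that
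\begin{equation}
\label{eq:small}
\lambda_jN_j\le(c_{j-1}-c_j)/2,\qquad j\ge1.
\end{equation}
Define $\kappa_0,\kappa_1,\ldots\in[0,1]$ by
\begin{equation}
\label{eq:kappa}
\kappa_{j-1}=1-c_j-\lambda_jN_j\kappa_j .
\end{equation}
If the list ends at $J$, start from $\kappa_J=1$ and put $c_{J+1}=N_{J+1}=0$. If it is infinite, the right side of \eqref{eq:kappa} defines a contraction of $[0,1]^{\mathbb N}$ in the supremum norm, and we take its fixed point. By \eqref{eq:small}, $\kappa_0\ge\delta:=(1-c_1)/2$ and $\kappa_j-\kappa_{j-1}\ge(c_j-c_{j+1})/2$. In the infinite case, $\kappa_j\to1$. Therefore $\gamma_j:=1-\kappa_{j-1}/\kappa_j$ satisfies
\begin{equation}
\label{eq:gamma}
\frac{c_j-c_{j+1}}2\le\gamma_j\le1-\delta,\qquad\prod_{i>j}(1-\gamma_i)=\kappa_j\ge\delta .
\end{equation}
The bounds in \eqref{eq:gamma} do not depend on the spacings.

\emph{Step 2: layer $j$.} All new random choices are independent of one another and of the sets $\Pi_i$. Around each $x\in\Pi_j$ place an interval $[x-r_x,x+r_x]$. The radii are IID, take at most two adjacent integer values, and satisfy $\lambda_j(2\E r_x+1)=\gamma_j$. For large $m_j$ these intervals are disjoint, so their union $R_j$ contains any given time with probability $\gamma_j$.

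The points of $\Pi_{j-1}$ cut $\Z$ into \emph{segments} $[x,x')$. Call a segment \emph{active} if $x\in R_j$, and call a maximal run of active segments a \emph{zone}. Write $N=N_j$ and $u=u_j$. On each zone, let $Y^j$ read
\[
\underbrace{1\cdots1}_{N}\ *\cdots*\ \underbrace{1\cdots1}_{N}.
\]
In each inactive segment $[x,x')$, call the $N+1$ times $x+N,\ldots,x+2N$ a \emph{patch}. Patches occur at rate $\rho_j=\lambda_{j-1}(1-\gamma_j)$. On each patch, draw $Y^j$ from
\begin{equation}
\label{eq:patch}
\nu_j=u^{\otimes(N+1)}+p_j\big(\delta_{0^N}\otimes u-\delta_{0^{N+1}}\big)-q_j\big(\delta_{1^N}\otimes u-u^{\otimes(N+1)}\big),
\end{equation}
where $\delta_y$ is the point mass at the word $y$, and
\[
p_j=\frac{1/\kappa_j-1+\gamma_j-\lambda_jN}{\rho_j},\qquad q_j=\frac{\lambda_j}{\rho_j}.
\]
At all other times, draw $Y^j_t$ from $u$.

\emph{Step 3: order of the choices.} Take $m_0\ge4N_1$, and then choose $\theta_1,m_1,\theta_2,m_2,\ldots$ in turn. By \eqref{eq:gamma}, $\rho_j\ge\delta/(m_{j-1}+1)$ and $p_j\le(m_{j-1}+1)/\delta^2$, whatever is chosen later. So we can take $\theta_j$ small enough that $p_j\theta_j\le(1-\theta_j)^{N_j+1}$. By \eqref{eq:gamma} again, we can then take $m_j\ge4N_{j+1}$ so large that \eqref{eq:small} holds, $p_j\ge0$, $q_j\le\theta_j^{N_j}$, and
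\begin{enumerate}
\item[(A)] the intervals of $R_j$, and the gaps between them, each contain more than $m_{j-1}+1$ times;
\item[(B)] if $\Pi_j$ meets $[-3N_{j+1},3N_{j+1}]$, then $Y^j_t=*$ for $-N_j\le t\le0$.
\end{enumerate}
For (B) it suffices that the radii exceed $3N_{j+1}+2N_j+m_{j-1}+2$. The bounds on $p_j$ and $q_j$ make $\nu_j$ a probability law. By (A), there is exactly one zone for each point of $\Pi_j$. Thus zones occur at rate $\lambda_j$ and cover a fraction $\gamma_j$ of time. Since $m_{j-1}\ge4N_j$, each zone has at least $4N_j$ entries, and a window of length at most $N_j$ meets at most one zone or patch.

\emph{Step 4: words in one layer.} Drop the index $j$. Fix $1\le v\le N$, and for $y\in\{0,1\}^v$ let $\mu(y)=\P((Y_1,\ldots,Y_v)=y)$. Write $u(y)$ for the probability of $y$ under IID draws from $u$. Suppose $y\ne0^v$. By stationarity, $\mu(y)-u(y)$ is the expected change per unit time in the number of occurrences of $y$, when the zones and patches are written over an IID sequence. The changes add, because no window meets two of them.

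Let $\Delta(y)$ be the expected change caused by writing the single run $1^N$ over an IID sequence. Compare a zone of length $z$ with this run. The windows that straddle an end have the same laws in both cases. The zone affects $z-N$ more windows. Of its interior windows, $2(N-v+1)$ read $1^v$ and the rest contain $*$, whereas the run has $N-v+1$ interior windows, all reading $1^v$. So a zone contributes
\[
\Delta(y)-(z-N)u(y)+(N-v+1)1\{y=1^v\}.
\]
In the same way, writing $0^N$ leaves $u(y)$ more expected occurrences of $y$ than writing $0^{N+1}$. By linearity in \eqref{eq:patch}, a patch contributes $p\,u(y)-q\,\Delta(y)$. When we sum with the rates, the terms in $\Delta(y)$ cancel because $\rho q=\lambda$. The coefficient of $u(y)$ in $\mu(y)$ is $1-\gamma+\lambda N+\rho p=1/\kappa$. Hence
\begin{equation}
\label{eq:nonzero}
\kappa\mu(y)=u(y)+\kappa\lambda(N-v+1)1\{y=1^v\},\qquad y\ne0^v .
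\end{equation}
A zone of length $z$ puts a $*$ in $z-2N+v-1$ windows. So $\sum_{y\in\{0,1\}^v}\mu(y)=1-\gamma+\lambda(2N-v+1)$. Subtracting the sum of \eqref{eq:nonzero} and using \eqref{eq:kappa},
\begin{equation}
\label{eq:zero}
u(0^v)-\kappa_j\mu(0^v)=1-\kappa_j(1-\gamma_j+\lambda_jN_j)=c_j .
\end{equation}
The right side does not depend on $v$.

\emph{Step 5: the higher layers.} Let $N_{j-1}<a\le N_j$. Only layers $i\ge j$ appear in $C_a$, and layer $i$ appears through the window $[a-N_i,0]$. Condition on all the randomness used in layers up to some $i\ge j$, including $\Pi_i$, and suppose that the window of layer $i$ contains no $*$. By (B), the segment of $\Pi_i$ that contains $0$ reaches at least $3N_{i+1}$ steps in both directions. So the window of layer $i+1$ avoids every patch and every run of ones at the end of a zone. With conditional probability $\gamma_{i+1}$, the segment is active and the window is all $*$. Otherwise its entries are IID from $u_{i+1}$.

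By induction and \eqref{eq:gamma}, the restriction of $\law(Y_{C_a})$ to configurations without $*$ is
\[
\kappa_j\,\mu\otimes\bigotimes_{(i,t)\in C_a,\ i>j}u_i ,
\]
where $\mu$ is the measure of Step 4 with $v=N_j-a+1$. The law $U_a$ is carried by these configurations. Therefore
\[
\TV{\law(Y_{C_a})-U_a}=\sum_{y\in\{0,1\}^v}\big(u(y)-\kappa_j\mu(y)\big)_+=c_j
\]
by \eqref{eq:nonzero} and \eqref{eq:zero}. If $a$ exceeds every $N_j$, then $C_a$ is empty and $b(a)=0$. This proves (i). Part (iii) follows from (B) and \eqref{eq:zero}.

\emph{Step 6: independence.} Let $\omega_j$ consist of $\Pi_j$ and an IID sequence that supplies the random choices of layer $j$. The processes $\omega_j$ are independent, and each is finitely dependent. Each $Y^j_t$ is a function of $\omega_{j-1}$ and $\omega_j$ within a bounded distance of $t$, so $\omega_j$ is used by layers $j$ and $j+1$ only. Let $K_j$ exceed the dependence range of $\omega_j$, the distances just mentioned for these two layers, and $N_j$ and $N_{j+1}$. Put $V_j=5\max(K_{j-1},K_j)$. The three families in (ii) then use $\omega_j$ only on $(-\infty,-4K_j]$, $[-2K_j,K_j]$ and $[4K_j,\infty)$, respectively. These three pieces are independent for every $j$, which proves (ii).
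\end{proof}

It remains to hide the array in an observable process.

\begin{proof}[Proof of Theorem~\ref{thm:stages}]
Given $Y$, draw independent numbers $S^j_t$. Let $S^j_t$ be uniform on $(0,1-\theta_j)$ if $Y^j_t=0$, uniform on $[1-\theta_j,1)$ if $Y^j_t=1$, and $0$ if $Y^j_t=*$. This rule carries $u_j$ to the uniform law, and $Y$ can be recovered from $S$. So, with $\mathrm{Leb}$ denoting product Lebesgue measure,
\begin{equation}
\label{eq:secrets}
\TV{\law(S_{C_a})-\mathrm{Leb}}=b(a).
\end{equation}
Enumerate the pairs $(j,r)$, with $j$ a layer and $r\ge1$, as $(j_k,r_k)$, $k\ge1$. Let $\sigma_{k,t}$ be binary digit number $r_k$ of $S^{j_k}_t$. Put $W_k^*=V_{j_k}$ and
\[
\Gamma_k=\{-W_k,\ldots,0\}\cup\{N_{j_k},\ldots,N_{j_k}+W_k\}.
\]

Index the binary digits of a number in $[0,1]$, once and for all, by the pairs $(k,i)$ with $k\ge1$ and $i\in\Z$. The \emph{shares} of $\sigma_{k,t}$ are the digits $(k,i)$ of $X_{t+i}$, for $i\in\Gamma_k$. Distinct bits have disjoint sets of shares. Given $S$, draw the shares of each bit uniformly, subject to their sum being $\sigma_{k,t}$ modulo $2$, and independently for different bits. Let all remaining digits be independent and fair. This defines a stationary law $\P$. Define $\P_k$ in the same way after replacing every $\sigma_{k',t}$ with $k'>k$ by an independent fair bit. All digits $(k',i)$ with $k'>k$ are then independent and fair, which gives (ii).

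Any proper subset of the shares of a bit consists of independent fair digits, even given $S$. The set $\Gamma_k$ has $2W_k+2$ elements, so (iii) follows. Also, a finite set of times contains all the shares of only finitely many bits. Its marginal is thus a finite mixture of uniform laws conditioned on finitely many parities, and has a bounded density.

Now fix $a\ge2$ and observe $(\bX_{-\infty}^0,\bX_a^\infty)$. If $t+\Gamma_k$ meets $\{1,\ldots,a-1\}$, the observed shares of $\sigma_{k,t}$ are pure noise. The remaining bits are of three kinds:
\begin{itemize}
\item \emph{past} bits, with all shares in the past, for which $t\le-W_k$;
\item \emph{future} bits, with all shares in the future, for which $t\ge W_k$;
\item \emph{crossing} bits, with shares on both sides.
\end{itemize}
The gap is nonempty and each half of $\Gamma_k$ is an interval. So the crossing bits are exactly those with $t\le0$ and $t+N_{j_k}\ge a$, that is, the digits of $S_{C_a}$. By Lemma~\ref{lem:hidden}(ii), the three kinds are independent.

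Let $\Lambda$ be the Markov kernel that generates the observed digits from the bits of these three kinds. It preserves total variation distance, since the bits can be read from its output. Replace the crossing bits by independent fair bits before applying $\Lambda$. Their shares become independent and fair, so the past and the future become independent. Neither marginal changes, because each side holds only a proper subset of the shares of a crossing bit. The result is therefore the product of the laws of the past and the future. Hence $\beta(a)$ is the distance between the law of the crossing bits and that of fair bits. By \eqref{eq:secrets}, it equals $b(a)$.

The same argument applies to $\P_k$. Its coefficient $b_k(a)$ is the distance between $\law(S_{C_a})$ and $\mathrm{Leb}$ on the finite $\sigma$-field generated by the crossing bits $\sigma_{k',t}$ with $k'\le k$. This number does not depend on the $W$'s, is at most $b(a)$, and vanishes for $a>\max_{k'\le k}N_{j_{k'}}$.

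Finally, let $N_{j-1}<a\le N_j$, and apply Lemma~\ref{lem:hidden}(iii) to the signed measure $\law(S_{C_a})-\mathrm{Leb}$. Its positive part charges the set where all layer-$j$ coordinates equal $0$. So it charges some atom of the finite $\sigma$-field on which all retained digits of layer $j$ are zero. Its negative part has positive density almost everywhere on the set where all layer-$j$ coordinates lie in $(0,1-\theta_j)$, so it charges the same atom. The two parts partly cancel there, and $b_k(a)<b(a)$.
\end{proof}

\section{Proofs}
\label{sec:proofs}

We begin with Theorem~\ref{thm:below}. The events determined by the quantized windows $[\bX_{1-d}^0]_d$ and $[\bX_a^{a+d-1}]_d$, $d\ge1$, form a generating algebra. So, by the approximation argument of \citep[Lemma~4.2]{MSS11},
\begin{equation}
\label{eq:approx}
g\big(\law([\bX_{1-d}^0]_d,[\bX_a^{a+d-1}]_d)\big)\uparrow\beta(a)\qquad\text{as }d\to\infty .
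\end{equation}
Likewise $\beta^d(a)\uparrow\beta(a)$.

The first lemma makes precise the remark about rare regimes in \S\ref{sec:intro}. It concerns nonergodic laws, which arise as limits of slowly mixing ones.

\begin{lemma}
\label{lem:regimes}
Let $\bX$ be stationary with a finite alphabet, and fix $a,d\ge1$. Let $\Theta$ be the conditional law of $Z=(\bX_{1-d}^0,\bX_a^{a+d-1})$ given the invariant $\sigma$-field. Then
\[
\P\big(g(\Theta)>\beta(a)\big)\le\beta(a).
\]
\end{lemma}

\begin{proof}
By the ergodic theorem, $\Theta$ is almost surely equal to a function $\Theta_-$ of $\bX_{-\infty}^0$, and also to a function $\Theta_+$ of $\bX_a^\infty$. Let $G=\{\vartheta:g(\vartheta)>\beta(a)\}$ and $p=\P(\Theta\in G)$. Let $D_\vartheta$ be the set of pairs on which $\vartheta$ exceeds $\vartheta'\otimes\vartheta''$. Consider the event
\[
F=\{\Theta_-=\Theta_+\}\cap\big(\{\Theta_-\notin G\}\cup\{Z\in D_{\Theta_-}\}\big).
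\]
Under the joint law of past and future,
\[
\P(F)=1-p+\E\big[1_G(\Theta)\,\Theta(D_\Theta)\big].
\]
Let $\Q$ be the product of their laws. Under $\Q$, given $\Theta_-$ and $\Theta_+$, the pair $Z$ has law $\Theta_-'\otimes\Theta_+''$. Also, $\Theta_-$ and $\Theta_+$ both lie outside $G$ with probability $(1-p)^2$. Therefore
\[
\Q(F)\le(1-p)^2+\E\big[1_G(\Theta)\,(\Theta'\otimes\Theta'')(D_\Theta)\big].
\]
If $p>0$, subtraction gives
\[
\beta(a)\ge p(1-p)+\E[1_G(\Theta)g(\Theta)]>p(1-p)+p\beta(a).
\]
Thus $(1-p)(\beta(a)-p)>0$, and $p<\beta(a)$.
\end{proof}

Compactness turns this into a statement about stretches of bounded length.

\begin{lemma}
\label{lem:compact}
There are increasing integers $M_d\ge d$ with the following property. For every stationary process, every $a\le d$, and every $c\in\{0,1/d,\ldots,1\}$ with $\beta(a)\le c$, some $m\in[d,M_d]$ satisfies
\begin{equation}
\label{eq:level}
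\P\big(\widehat\beta_{d,m,0}(a)\ge c+1/d\big)<c+1/d .
\end{equation}
\end{lemma}

\begin{proof}
Fix $d$, $a$ and $c$. Quantizing does not increase $\beta(a)$, so it suffices to treat the set $\mathcal K$ of stationary laws on $\mathcal A_d^{\Z}$ with $\beta(a)\le c$. On a finite alphabet, $\beta(a)$ is the supremum of the finite-window coefficients, and each of these is weakly continuous. Hence $\mathcal K$ is weakly compact.

Under a law in $\mathcal K$, the ergodic theorem gives $\widehat\beta_{d,m,0}(a)\to g(\Theta)$ almost surely as $m\to\infty$. By Lemma~\ref{lem:regimes}, the left side of \eqref{eq:level} has upper limit at most $c$. So \eqref{eq:level} holds for some $m\ge d$. For fixed $m$, it is a strict inequality for the probability of a cylinder set, and so defines an open set of laws. Finitely many of these sets cover $\mathcal K$. There are finitely many pairs $(a,c)$, and we take $M_d$ above all the values of $m$ used.
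\end{proof}

Next we show that the votes in \eqref{eq:vote} are close to their expectations. We need a theorem of Berbee; see also \citep[\S4]{Bradley05}.

\begin{lemma}[Berbee \citep{Berbee79,Berbee86}]
\label{lem:berbee}
Let $\bX$ be stationary and ergodic, with $\beta(a)<1$ for some $a$. Up to null sets, the tail $\sigma$-field $\T=\bigcap_t\sigma(\bX_{-\infty}^{t})$ has finitely many atoms, which the shift permutes cyclically. Conditionally on each atom, the $\beta$-dependence between $\bX_{-\infty}^0$ and $\bX_h^\infty$ tends to zero as $h\to\infty$.
\end{lemma}

The next lemma adapts an argument of Marton and Shields \citep{MS} on the frequencies of long blocks.

\begin{lemma}
\label{lem:lln}
Let $\bX$ be as in Lemma~\ref{lem:berbee}, and let $L=\lfloor n^{1/3}\rfloor$. For each $n$, let $\mathcal G_n$ be a nonrandom family of at most $n$ Borel subsets of $\mathbb R^L$. Then, almost surely,
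\[
e_n:=\max_{G\in\mathcal G_n}\bigg|\frac1{\lfloor n/2\rfloor}\sum_{t=0}^{\lfloor n/2\rfloor-1}1\{\bX_{t+1}^{t+L}\in G\}-\P(\bX_1^L\in G)\bigg|\longrightarrow0 .
\]
\end{lemma}

\begin{proof}
Fix $h\ge1$. Write $I_t$ for the indicator, and split it as
\[
\big\{I_t-\E[I_t\mid\bX_{-\infty}^{t-h}]\big\}+\big\{\E[I_t\mid\bX_{-\infty}^{t-h}]-\E[I_t\mid\T]\big\}+\E[I_t\mid\T].
\]
Along each residue class of $t$ modulo $L+h$, the first terms are martingale differences bounded by one. Each class has of the order of $n^{2/3}$ members. Azuma's inequality, a union bound over the classes and over $\mathcal G_n$, and the Borel--Cantelli lemma show that their average tends to zero almost surely, uniformly in $G$.

If $\T$ has $p$ atoms, the average of the third terms over any $p$ consecutive times is $\P(\bX_1^L\in G)$. So they contribute an error $O(p/n)$.

The second term is bounded in absolute value by
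\[
D_t=\TV{\law(\bX_{t+1}^\infty\mid\bX_{-\infty}^{t-h})-\law(\bX_{t+1}^\infty\mid\T)}.
\]
This is a stationary ergodic sequence that depends on neither $n$ nor $G$. Hence $\limsup_ne_n\le\E D_0$ almost surely. By Lemma~\ref{lem:berbee}, $\E D_0\to0$ as $h\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:below}]
Since $\beta$ is nonincreasing, it suffices to prove both claims for $\ell_n$. Write $d=d_n$, and note that $d\to\infty$.

(i) Lags with $\beta(a)=1$ need no argument. If there are others, let $\beta_*<1$ be the coefficient at the first of them. The events in \eqref{eq:vote} number at most $d(d+1)M_d\le n$, and each depends on $\bX_{t+1}^{t+L}$ only. So Lemma~\ref{lem:lln} applies to them.

Let $a\le d$ with $\beta(a)<1$, and let $c$ be the smallest grid value with $c\ge\beta(a)$. Then $c\le\beta_*+1/d$. For the $m$ given by Lemma~\ref{lem:compact}, the average in \eqref{eq:vote} is at most $c+1/d+e_n$. This is at most $(1+c)/2$ once $3/d+2e_n\le1-\beta_*$. That condition does not involve $a$, and almost surely it holds for all large $n$. When it holds, $c$ is not rejected, and $\ell_n(a)\le(c-1/d)_+\le\beta(a)$.

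(ii) In view of (i), we need only a lower bound. Let $0\le c_0<\beta(a)$. By \eqref{eq:approx}, there are $d_0$ and $\eta>0$ such that the quantized coefficient at level $d_0$ exceeds $c_0+\eta$. Let $E_s$ be the event that, for every $m\ge m_0$, the level-$d_0$ estimate from the pairs \eqref{eq:pairs} with indices $s,\ldots,s+m-1$ exceeds $c_0+\eta$. By the ergodic theorem, we can fix $m_0$ so that $\P(E_0)>(1+c_0)/2$.

Refining the partition and lengthening the windows cannot decrease $g$. So once $d\ge\max(a,d_0,m_0,1/\eta)$, the event $E_{t+d}$ implies $\widehat\beta_{d,m,t}(a)\ge c_0+1/d$ for every $m\ge d$. Since $d/n\to0$, the ergodic theorem shows that the fraction of $t<\lfloor n/2\rfloor$ for which $E_{t+d}$ occurs tends to $\P(E_0)$. Eventually, then, every grid value up to $c_0$ is rejected, and $\liminf_n\ell_n(a)\ge c_0$. Let $c_0$ increase to $\beta(a)$ along a sequence.
\end{proof}

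The negative results use Theorem~\ref{thm:stages} in a diagonal argument, of the kind used by Ornstein and Weiss \citep{OW}.

\begin{lemma}
\label{lem:diagonal}
Let $b$ and $b_k$ be as in Theorem~\ref{thm:stages}. Let $E_{k,n}$ be events determined by $\bX_1^n$. Suppose that, for each $k$, the probability of $E_{k,n}$ tends to one under every stationary law on $[0,1]^\Z$ with profile $b_k$ and bounded finite-dimensional densities. Then the $W_k$ can be chosen so that $\P(E_{k,n_k})\to1$ for some $n_k\to\infty$.
\end{lemma}

\begin{proof}
Start with $W_1=W_1^*$. Once $W_1,\ldots,W_k$ are chosen, $\P_k$ is determined. Choose $n_k\ge k$ with $\P_k(E_{k,n_k})\ge1-1/k$, and then choose $W_{k+1}>\max(W_k,W_{k+1}^*,n_k)$. By Theorem~\ref{thm:stages}(iii), $\P(E_{k,n_k})=\P_k(E_{k,n_k})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The sequence $(\low_n(a))_{a\ge2}$ lies in $\B$. So (i) implies (ii) by the proof of Corollary~\ref{cor:yes}. Clearly (ii) implies (iii).

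Assume (iii), with estimator $T_n$. After an increasing homeomorphism, we may suppose that $\Phi$ and $T_n$ take values in $[0,1]$. Fix $b\in\B$, and apply Lemma~\ref{lem:diagonal} to $E_{k,n}=\{|T_n-\Phi(b_k)|\le1/k\}$. Under the resulting law $\P$, we have $T_{n_k}-\Phi(b_k)\to0$ in probability. Since $\P$ has profile $b$, we also have $T_{n_k}\to\Phi(b)$ in probability. Hence $\Phi(b_k)\to\Phi(b)$.

Now let $b^{(i)}\to b$ in $\B$. Each $b_k$ has finite support and is strictly below $b$ there. So $b^{(i)}\ge b_k$ for all large $i$, and $\liminf_i\Phi(b^{(i)})\ge\Phi(b_k)$ by monotonicity. Letting $k\to\infty$ proves (i).

The last assertion holds because $1\{b\notin H\}$ is lower semicontinuous exactly when $H$ is closed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
In Theorem~\ref{thm:stages}, choose $W_k$ so large that $\epsilon_d\le b(a)-b_k(a)$ for all $d\ge W_k$ and all $2\le a\le k$ with $b(a)>0$. The coefficient $\beta^d(a)$ involves only $2d$ times. So for $W_k\le d\le W_{k+1}$ it has the same value under $\P$ as under $\P_k$, and is at most $b_k(a)$. This gives the claim for all $d\ge W_a$.
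\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:no}]
(a) Each of the first three assumptions is a proper subset of $\B$ that contains all finitely supported sequences. These sequences are dense, so the assumption is not closed.

For $\beta$-mixing itself, carry out the construction in the proof of Theorem~\ref{thm:stages} with $N_j=j+1$ and $Y^j\equiv*$ for every $j$. The laws $\P_k$ are finitely dependent, while $\P$ has $\beta(a)=1$ for all $a$. Under $\P$, the digit processes with different first index $k$ are independent, and each is finitely dependent. So $\P$ is ergodic. The proof of Lemma~\ref{lem:diagonal} shows that a test which accepts every finitely dependent process, with probability tending to one, also accepts some such $\P$ along a subsequence.

(b) Let $\bX'$ have profile $b'$ and be independent of the process in Theorem~\ref{thm:stages}. Observe the pair, coded as one real-valued process by interleaving digits. The coefficient of an independent pair lies between the maximum and the sum of the two coefficients. So under $\P_k$ the pair has $\beta(a)=b'(a)$ for all large $a$, and under $\P$ it has $b\le\beta\le b+b'$. By the proof of Lemma~\ref{lem:diagonal}, a test that is consistent on the first class fails on a member of the second.

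(c) Let $b$ equal $1/2$ up to lag $a$ and $0$ afterwards. Since $b_k(a)<1/2$, Lemma~\ref{lem:diagonal} applies to $E_{k,n}=\{T_n<1/2\}$. This gives the first claim. If the error of $T_n$ were always $O_P(\epsilon_n)$, the estimator $T_n+\sqrt{\epsilon_n}$ would contradict that claim.
\end{proof}

\section{Discussion}
\label{sec:discussion}

A long sample path gives lower bounds on the mixing coefficients that are eventually correct and converge to the truth. Theorem~\ref{thm:main} says that, for monotone questions, it gives nothing more. An assumption with explicit constants, such as $\beta(a)\le Ca^{-r}$, can be checked, because any violation eventually shows. The same assumption with an unspecified constant cannot. Risk bounds call for upper bounds on $\beta(a)$, and Corollary~\ref{cor:no}(c) shows that no consistent estimator supplies them, even asymptotically. They must come from structural knowledge, such as the Markov and ergodicity conditions of \citep{GK,WA}.

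Our results have three limitations. First, the construction does not control $\beta(1)$, because it relies on at least one missing observation to destroy shares. We do not know which values of $\beta(1)$ are compatible with a given profile, and so the necessity part of Theorem~\ref{thm:main} concerns lags $a\ge2$ only. Statements about rates of decay are unaffected.

Second, the construction uses an infinite alphabet. This cannot be avoided in Theorem~\ref{thm:any}: with $q$ letters, $\beta(a+1)=0$ forces $\beta(a)\le1-1/q$. Closed assumptions remain testable on a finite alphabet, but the exact criterion there is open.

Third, the integers $M_d$ come from compactness, and we have not bounded them. The estimator $\low_n$ settles what is possible in principle. A practical procedure would need a quantitative form of Lemma~\ref{lem:compact}.

It is natural to ask whether the same criterion holds for other coefficients, such as those of $\alpha$-mixing. Both halves of our argument use events defined jointly on the past and the future, which total variation allows. For $\alpha$-mixing only product events are available, so both would have to be reworked.

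\end{document}
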